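# Decidability of One-Sided and Two-Sided Difference Logic over the Reals with Uninterpreted Unary Predicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantified difference logic over the reals with one uninterpreted unary predicate is undecidable. The known encodings copy information at exact offsets, and so use the same constant as an upper and as a lower bound on a distance. We show that this is unnecessary. If the only difference constraints are positive occurrences of $y-x\le a$ and $y-x\ge b$, for fixed $a,b>0$, then satisfiability is undecidable whenever $a/b$ is algebraic, again with a single predicate. This fails for some computable transcendental ratios. Conversely, upper bounds alone, or lower bounds alone, give a decidable logic. For integer constants, it remains decidable when integer variables and unrestricted difference constraints between them are added. With such variables, upper bounds by $1$ and by any positive irrational algebraic number already give undecidability.

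## 1 Introduction

Quantified SMT problems about real-time systems combine uninterpreted predicates, which record when events happen, with constraints on the distance between events. Boigelot, Fontaine and Vergain [4] bounded the decidability frontier of this combination from both sides. With unary predicates, order on the reals together with difference constraints on the integers is decidable, by reduction to a theorem of Burgess and Gurevich [5]. Difference constraints on the reals are undecidable, even with a single predicate.

Many fragments lie between these two. Once negations are pushed to the atoms, a difference constraint is either a deadline (an upper bound on a distance) or a delay (a lower bound). The encoding in [4] relies on exact offsets such as $y=x+3$, that is, on a deadline and a delay with the same constant. We ask what happens when the constants allowed in the two roles are prescribed separately.

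In temporal logic with integer constants, giving up exact offsets restores decidability [1]. Incommensurable constants make timed automata [10] and temporal logic [11] undecidable, but there each constant may be used in both roles. Separating the roles is the idea behind the L/U parametric automata of Hune et al. [7]. The closest decidability result that we know is due to Krishna et al. [8]. It concerns a future temporal logic over timed words, in which the open constraints of each subformula are all deadlines or all delays.

Our main result is a lower bound. One deadline constant $a$ and one delay constant $b$ yield undecidability whenever $a/b$ is algebraic. The rational case reduces to [4]. In the irrational case, no finite chain of deadlines and delays fixes a nonzero distance. We construct instead an infinite configuration in which any slack, however small, eventually violates an order constraint. Some hypothesis on the ratio is needed: there are arbitrarily small computable $\delta>0$ such that difference logic becomes decidable when every bound is relaxed by exactly $\delta$.

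We also prove the matching decidability result. The decidable fragment of [4] stays decidable when all integer deadlines between real variables are added, or all integer delays. Quantification is unrestricted, and predicates denote arbitrary sets of reals. Together, these results classify all sets of algebraic constants in the absence of integer variables, and all sets of integer constants in their presence.

Section 2 defines the fragments. Section 3 proves decidability in the one-sided case, and Section 4 proves the lower bounds. Section 5 treats relaxed constraints.

## 2 Preliminaries

Variables range over $\mathbb R$, and uninterpreted predicates are unary and denote arbitrary subsets of $\mathbb R$. A fragment is *decidable* if its satisfiability problem is. We use three fragments from [4].

- UF1·RO has predicate atoms and order constraints $x\bowtie y$, where ${\bowtie}\in\{<,\le,=,\ge,>\}$.
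- UF1·IDL·IRO adds the atoms $x\in\mathbb Z$ and the *guarded constraints* $x\in\mathbb Z\wedge y\in\mathbb Z\wedge x-y\bowtie c$, for $c\in\mathbb Z$.
- UF1·RDL adds to UF1·RO the unguarded constraints $x-y\bowtie c$, for $c\in\mathbb Z$.

All three are closed under Boolean connectives and quantification.

### 2.1 Difference Constraints with a Fixed Polarity

A *bound* is an unguarded atom $y-x\le c$. It is a deadline if $c>0$. If $c<0$, it is the delay $x-y\ge|c|$. A set $C\subseteq\mathbb R$ is *one-sided* if it does not contain both a positive and a negative number.

**RO[C].** This fragment consists of the formulas built from UF1·RO formulas and bounds with constants in $C$, using $\wedge,\vee,\exists,\forall$. Bounds are never negated. We may write $\alpha\Rightarrow\beta$ when $\alpha$ contains no bound.

*Example:* The formula $\forall x.\,P(x)\Rightarrow\exists y,z.\ x<y<z\wedge Q(y)\wedge R(z)\wedge z-y\le1\wedge z-x\le3$ belongs to $\mathrm{RO}[\mathbb N]$.

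**MIX[C].** This fragment is defined in the same way, starting from UF1·IDL·IRO formulas. Guarded constraints may therefore have any integer constant and may be negated.

Three observations will be used throughout.

- *Monotonicity.* A true formula remains true if the relations interpreting its bounds are enlarged.
- *Sums.* The bound $y-x\le c+c'$ is equivalent to $\exists z.\ z-x\le c\wedge y-z\le c'$. Thus every constant in the additive monoid generated by $C$ is available. So are strict bounds, since $y-x<c$ is equivalent to $\exists z.\ y<z\wedge z-x\le c$.
- *Scaling.* Multiplying all constants of an $\mathrm{RO}[C]$ formula by the same $t>0$ does not affect its satisfiability.

In particular, negation normal form translates UF1·RDL into $\mathrm{RO}[\mathbb Z]$.

### 2.2 Known Results

Besides Ramsey's theorem for pairs, we use the following.

**Fact 1** [4, Theorems 1 and 2]. UF1·IDL·IRO, and hence UF1·RO, is decidable. UF1·RDL with a single predicate is undecidable.

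**Fact 2** [2]. It is $\Sigma^1_1$-hard to determine whether a nondeterministic two-counter machine, started with zero counters, has an infinite run that visits its initial state infinitely often.

**Fact 3** (Kronecker's theorem). If $1,\alpha_1,\dots,\alpha_m$ are linearly independent over $\mathbb Q$, then for every $k_0$ the vectors $k(\alpha_1,\dots,\alpha_m)$, for integers $k\ge k_0$, are dense modulo $\mathbb Z^m$.

## 3 Decidability of the One-Sided Fragments

**Theorem 1.** *$\mathrm{MIX}[\mathbb N]$ and $\mathrm{MIX}[-\mathbb N]$ are decidable.*

In this section, bounds with constant $0$ are written as order constraints.

**Corollary 1.** *$\mathrm{RO}[C]$ is decidable for every one-sided set $C\subseteq\mathbb R$.*

*Proof.* Let $\varphi[c]$ be $\varphi$ with all its constants replaced by $c$. If $c_1$ and $c_2$ are the least and greatest constants of $\varphi$, then $\varphi[c_1]$ implies $\varphi$, which implies $\varphi[c_2]$. By scaling, both $\varphi[c_1]$ and $\varphi[c_2]$ are equisatisfiable with $\varphi[\sigma]$, where $\sigma=\pm1$ is their common sign. Theorem 1 applies to $\varphi[\sigma]$. ∎

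To prove Theorem 1, fix a sentence $\varphi$ of quantifier rank $r$ whose bounds have integer constants of the same sign $\sigma\in\{1,-1\}$. We cut each unit interval into blocks and evaluate bounds only up to a block, in the spirit of the alternating-colour technique of [9]. Monotonicity then lets us slide the irregular parts of different unit intervals far away from each other.

### 3.1 Block Structures

A *block* is a copy of the ordered set $[0,1)$ with an interpretation of the predicates of $\varphi$. Its *type* is the set of UF1·RO sentences of rank at most $r$ that it satisfies. There are finitely many types, each described by a sentence. By Fact 1, applied to these sentences relativized to an interval $[x,y)$, we can compute the list of types realized by blocks.

A *block structure* has a block at each *position* $(n,i)\in\mathbb Z^2$. It also has a single point, with truth values for the predicates, at each position $(n,-\infty)$. We call $n$ the *row* and $i$ the *column*. Points are ordered lexicographically by position, and then by the order within a block.

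In such a structure, $x\in\mathbb Z$ means that $x$ has column $-\infty$, and guarded constraints compare rows. The bound $y-x\le c$ means
$$(\operatorname{row}y,\operatorname{col}y)\le_{\rm lex}(\operatorname{row}x+c,\operatorname{col}x).\tag{1}$$
On the real line, the same bound is given by (1) with integer and fractional parts in place of rows and columns.

A block structure is *$K$-regular* if there are integers $(s_n)_{n\in\mathbb Z}$ such that, for every $n$:

- $s_n-s_{n+\sigma}\ge K$;
- the blocks $(n,i)$ with $i<s_n$ all have the same type;
- the blocks $(n,i)$ with $i>s_n$ all have the same type.

The *letter* of row $n$ consists of these two types, the type of the block $(n,s_n)$, and the truth values at $(n,-\infty)$. The letters form a bi-infinite word over a finite computable alphabet.

**Lemma 1.** *If $\varphi$ holds in a block structure, then it is satisfiable. If $\varphi$ is satisfiable, then for every $K\ge1$ it holds in a $K$-regular block structure.*

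*Proof.* For the first claim, fix an increasing bijection $g:\mathbb R\to(0,1)$. Send the point $(n,-\infty)$ to $n$, and map the block $(n,i)$ increasingly onto
$$n+g\big([\,i-\sigma n,\ i-\sigma n+1)\big).$$
This is an order isomorphism onto $\mathbb R$ that respects integrality and guarded constraints. Transfer the predicates along it. By monotonicity, it suffices to check that (1) implies $y-x\le c$ for the images.

This is clear unless $x$ is at $(n,i)$ and $y$ is at $(n+c,j)$ with $-\infty<j\le i$. In that case $\sigma c\ge1$ gives $j-\sigma(n+c)+1\le i-\sigma n$. So the image of $y$ has a smaller fractional part than that of $x$, as required.

For the second claim, take a model of $\varphi$ and a sequence in $(0,1)$ increasing to $1$. Each $n\in\mathbb Z$ colours the pairs $t<t'$ of this sequence by the type of $[n+t,n+t')$. Apply Ramsey's theorem to these colourings one after the other, and take a diagonal subsequence. Do the same with a sequence decreasing to $0$. We obtain an increasing sequence $(t_i)_{i\in\mathbb Z}$ with limits $0$ and $1$, and numbers $k_n\in\mathbb N$, such that the type of $[n+t_i,n+t_{i+1})$ is constant for $i>k_n$ and constant for $i<-k_n$.

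Choose integers $s_n$ with $s_n-s_{n+\sigma}\ge K+k_n+k_{n+\sigma}$. In row $n$, merge the intervals with $|i|\le k_n$ into one block and give it column $s_n$. Number the remaining intervals consecutively on both sides, and put the integer $n$ at $(n,-\infty)$. This structure is $K$-regular. A point of $[n+t_i,n+t_{i+1})$ receives a column within $k_n$ of $i+s_n$.

It remains to check that $y-x\le c$ implies (1). This is clear unless $x\in[n+t_i,n+t_{i+1})$ and $y\in[n+c+t_j,n+c+t_{j+1})$ with $j\le i$. Since $c$ has sign $\sigma$, we have $s_n-s_{n+c}\ge k_n+k_{n+c}$. Therefore
$$\operatorname{col}y\le j+s_{n+c}+k_{n+c}\le i+s_n-k_n\le\operatorname{col}x.\qquad∎$$

### 3.2 Translating to Words

A *row formula* is a first-order formula over $(\mathbb Z,<)$ with a predicate for each letter.

**Lemma 2.** *One can compute $K\ge1$ and a row sentence $\psi$ such that a $K$-regular block structure satisfies $\varphi$ if and only if its word satisfies $\psi$.*

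*Proof.* We first pass from points to positions, by the usual composition argument [12]. Regard single points as one-point blocks, and label each position with its type.

A subformula of rank $m\le r$ is translated relative to a *context*. The context says which free variables share a position. For each such group, it also gives the rank-$m$ type of the block with these variables as parameters. An atom is either decided by the context or depends only on positions. Boolean connectives are kept. A quantifier $\exists x$ becomes a finite disjunction over extended contexts:

- If $x$ joins an existing group, the rank-$m$ type of that group tells which rank-$(m-1)$ types are possible.
- Otherwise we quantify over a position distinct from the others, and its label tells which types are possible.

This effectively gives an equivalent sentence about labelled positions.

We next eliminate columns. Split each quantifier according to whether the column is $-\infty$. A position variable becomes a row variable $n$, possibly accompanied by an integer column variable $i$. A *term of $n$* is an expression $i+b$ or $s_{n+a}+b$, with constants $a,b\in\mathbb Z$. A *link* is a formula
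$$n'=n+a\ \wedge\ t\le t',$$
where $t$ is a term of $n$ and $t'$ is a term of $n'$. The variables $n$ and $n'$ may coincide.

Every atom about positions is a Boolean combination of row formulas and links. For labels, this holds because the label of $(n,i)$ is determined by the letter of $n$ and the comparison of $i$ with $s_n$. We show that quantification preserves this form when $K$ is large enough.

The negation of the link above is $n'\ne n+a\vee(n=n'-a\wedge t'+1\le t)$. It therefore suffices to eliminate $\exists n\,\exists i$, or just $\exists n$, in front of a conjunction of row formulas and links. Keep a copy of the row equation of each link as a separate conjunct.

*Eliminating $i$.* Inequalities with $i$ on both sides can be evaluated. The others that contain $i$ have the form $t\le i$ or $i\le t'$. They have a common integer solution exactly when $t\le t'$ for all such pairs. Each of these comparisons gives a link, since the two row equations fix the difference between the rows involved.

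*Eliminating $n$.* If a link joins $n$ to a different variable $n'$ by $n'=n+a$, substitute $n'-a$ for $n$. Otherwise every inequality involving $n$ has the form $s_{n+a}+b\le s_{n+a'}+b'$. For $a=a'$ it can be evaluated. For $a\ne a'$ and $K>|b-b'|$, its truth value is determined by the sign of $\sigma(a-a')$. After this, $n$ occurs only in row formulas, which absorb the quantifier.

Only finitely many lower bounds on $K$ arise, and they are computable. At the end no free variable remains, hence no link. ∎

*Proof of Theorem 1.* If $\varphi$ is satisfiable, then some word satisfies $\psi$, by Lemmas 1 and 2. Conversely, every word is the word of a $K$-regular structure: take $s_n=-\sigma Kn$ and any blocks of the required types. So if some word satisfies $\psi$, then $\varphi$ is satisfiable. The existence of such a word is an instance of satisfiability in UF1·IDL·IRO. ∎

## 4 Undecidability with Two Constants

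**Theorem 2.** *Satisfiability is undecidable, even with a single predicate, for:*

(a) *$\mathrm{RO}[\{a,-b\}]$, whenever $a,b>0$ and $\theta=a/b$ is algebraic;*

(b) *$\mathrm{MIX}[\{1,\theta\}]$, whenever $\theta>0$ is algebraic and irrational.*

*For irrational algebraic $\theta$, both problems are $\Sigma^1_1$-hard.*

With Theorem 1 and Corollary 1, part (a) gives the following classification.

**Corollary 2.** *For a set $C$ of real algebraic numbers, $\mathrm{RO}[C]$ is decidable if and only if $C$ is one-sided. For $C\subseteq\mathbb Z$, the same holds for $\mathrm{MIX}[C]$.*

Part (b) shows that no positive irrational algebraic constant can be added to $\mathrm{MIX}[\mathbb N]$ without losing decidability.

If $a/b$ is rational, we scale $a$ and $b$ to coprime integers. Then $a$ and $-b$ generate $\mathbb Z$ as a monoid, and (a) follows from Fact 1. For the rest of the section, $\theta>0$ is algebraic of degree $d\ge2$, and in case (a) we scale to $a=\theta$, $b=1$. The available constants are then $\mathbb N\theta-\mathbb N$ in case (a), and $\mathbb N\theta+\mathbb N$ in case (b).

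### 4.1 Walks Without Slack

Bounds can state that a vector of distances changes by *at most* a prescribed step. We construct steps for which a nonnegative vector can move forever only if it always changes by *exactly* that step.

*Example:* For $\theta=\sqrt2$, consider the steps $v=(3\theta-4,\,2\theta-3)$ and $v'=(4\theta-6,\,3\theta-4)$. Their entries lie in $\mathbb N\theta-\mathbb N$, and $v'=-\theta v$. Both preserve $u_1+\theta u_2$, so a walk in the nonnegative quadrant stays on a segment. Any slack shortens this segment permanently. Since the step lengths are incommensurable, an infinite walk needs a segment at least as long as their sum. If it starts on a segment of that length, it can afford no slack.

The general construction replaces the segment by a simplex. Vectors are compared coordinatewise, and $u<u'$ means strict inequality in every coordinate. We write $\|\cdot\|$ for the maximum norm and $\mathbf 1$ for the all-ones vector. Let
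$$G=\mathbb Z\theta+\mathbb Z,\qquad G_p=\{m\theta-n\mid m,n\in\mathbb N,\ m,n\ge p\}.$$

**Lemma 3.** *There is a real $B\ge0$ such that, for every $p\in\mathbb N$, some finite set $V\subseteq G_p^d$ and some $u^*\in G_p^d$ have the following properties.*

1. *There is an infinite sequence $u_0=u^*,u_1,\dots$ in $[0,B]^d$ with $u_{k+1}-u_k\in V$ for all $k$.*
2. *Let $v_k\in V$ and $u_k\in\mathbb R^d$ satisfy $u_0\le u^*$, $u_k\ge0$ and $u_{k+1}\le u_k+v_k$ for all $k\in\mathbb N$. Then $u_k=u^*+v_0+\dots+v_{k-1}$ for all $k$.*
3. *A sum of $k$ elements of $V$ and a sum of $k'$ elements of $V$, repetitions allowed, can be equal only if $k=k'$.*

*Proof.* **A lattice.** The entries of the row vector $\ell=(\theta^{d-1},\dots,\theta,1)$ form a basis of $\mathbb Q(\theta)$. Let $M$ be the rational matrix with $\ell M=\theta\ell$. Its characteristic polynomial is the minimal polynomial of $\theta$, so $\theta$ is a simple eigenvalue. Hence there is a real column vector $\rho$ with $M\rho=\theta\rho$ and $\ell\rho=1$.

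We choose an invertible matrix $T$ such that
$$\ell T>0\qquad\text{and}\qquad\lambda:=T^{-1}\rho>0.$$
A real solution has columns $\rho+\eta_j$, where $\eta_1,\dots,\eta_{d-1}$ is a basis of $\ker\ell$ and $\eta_d=-\sum_{j<d}\eta_j$. The conditions are open and invariant under positive scaling. We can therefore take $T$ such that both $T$ and $MT$ have integer entries.

Let $A=(\theta I-M)T$. Its rows $A_1,\dots,A_d$ belong to $G^d$. Define the *height* of $u\in\mathbb R^d$ by
$$h(u)=\frac{u\cdot\lambda}{\mathbf 1\cdot\lambda},$$
and let $H=\ker h$. Since $A\lambda=0$, all rows lie in $H$. The left kernel of $A$ is $\mathbb R\ell$, and $\ell_d=1$. Thus $A_1,\dots,A_{d-1}$ form a basis of $H$, and
$$A_d=-\sum_{i<d}\theta^{d-i}A_i.$$
Let $\Gamma\subseteq H\cap G^d$ be the lattice generated by $A_1,\dots,A_{d-1}$. No nonzero integer multiple of $A_d$ lies in $\Gamma$. By Fact 3, for all integers $L\ge1$ and $k_0$,
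$$\{kLA_d\mid k\ge k_0\}+\Gamma\ \text{ is dense in }H.\tag{2}$$

**The critical height.** Consider
$$F=\{u\in\mathbb R^d\mid\text{no }\gamma\in\Gamma\text{ satisfies }\gamma<u\}.$$
This set is closed, invariant under $\Gamma$, and contains $0$. The point $u-h(u)\mathbf 1$ lies in $H$, and so within a fixed distance of $\Gamma$. Therefore $h$ is bounded above on $F$, and $\{u\in F\mid h(u)\ge0\}$ is compact modulo $\Gamma$. It follows that $h$ attains a maximum $E\ge0$ on $F$, at some point $z$. (This point determines a maximal lattice-free simplex, as studied in [3].)

Since $\lambda>0$, the part of $H$ below any given vector is bounded, and contains finitely many points of $\Gamma$. This has two consequences. First,
$$\text{if }h(u)=E,\text{ then }\gamma\le u\text{ for some }\gamma\in\Gamma.\tag{3}$$
Indeed, $u+\varepsilon\mathbf 1\notin F$ for all $\varepsilon>0$, and a single $\gamma$ witnesses this for arbitrarily small $\varepsilon$.

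Second, $z\in G^d$. To see this, increase the $j$-th coordinate of $z$ by $\varepsilon$. The result is outside $F$, and again a single $\gamma$ is a witness for arbitrarily small $\varepsilon$. Then $\gamma_i<z_i$ for $i\ne j$, and $\gamma_j\le z_j$. As $z\in F$, we must have $z_j=\gamma_j\in G$.

**The steps.** The set $\Delta=\{u\ge0\mid h(u)=E\}$ is compact. Let $B$ bound the norm on $\Delta\cup\{z\}$. It does not depend on $p$. For an integer $L\ge1$, define the finite set
$$V=\{v\in LA_d+\Gamma\mid\|v\|\le2B\}.$$
A sum of $k$ elements of $V$ lies in $kLA_d+\Gamma$, which proves property 3.

Each $v\in V$ equals $nA$ for an integer row vector $n$ with $n_d=L$. We also have $v=(n-L\ell)A$, and the last coordinate of $n-L\ell$ is zero. As $A_1,\dots,A_{d-1}$ are independent, $\|n-L\ell\|$ is bounded independently of $L$ and $v$. Hence
$$v=\theta\,(nT)-nMT,\qquad nT=L\,\ell T+O(1),\qquad nMT=L\theta\,\ell T+O(1).$$
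All entries of the integer vectors $nT$ and $nMT$ tend to $+\infty$ with $L$, uniformly in $v$. We fix $L$ so large that $v$ and $z+v$ belong to $G_p^d$ for every $v\in V$.

Let $u\in\Delta\cup\{z\}$. By (3), some $\gamma\in\Gamma$ satisfies $\gamma\le u+LA_d$. For $v=LA_d-\gamma$ we get $u+v\in\Delta$, so $\|v\|\le2B$ and $v\in V$. Applying this to $z$ defines $u^*=z+v\in\Delta\cap G_p^d$. Applying it repeatedly from $u^*$ proves property 1.

**Absence of slack.** Take sequences as in property 2, and put
$$e_k=u^*+v_0+\dots+v_{k-1}-u_k.$$
Then $0\le e_0\le e_1\le\cdots$ and $h(e_k)=E-h(u_k)\le E$. So $e_k$ converges to some $e\ge0$, and we must show that $e=0$.

Suppose not, and let $t=h(e)>0$. The vector $f=z-t\mathbf 1-u^*+e$ has height $0$. By (2), there are $k$ and $\gamma\in\Gamma$ with
$$\|e-e_k\|<t/2,\qquad\|v_0+\dots+v_{k-1}+\gamma-f\|<t/2.$$
Then $u_k+\gamma$ is at distance less than $t$ from $u^*+f-e=z-t\mathbf 1$. Consequently $\gamma\le u_k+\gamma<z$, which contradicts $z\in F$. ∎

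### 4.2 Encoding Counters

An *integer machine* is a finite graph with an initial state $q_0$, whose transitions are labelled by $\mathit{skip}$, $\mathit{inc}_i$, $\mathit{dec}_i$ or $\mathit{zero}_i$, for $i\in\{1,2,3\}$. Its three counters range over $\mathbb Z$ and start at $0$. A transition $\mathit{zero}_i$ requires counter $i$ to be $0$, and all other transitions are always enabled. A run is *recurrent* if it visits $q_0$ infinitely often.

The existence of a recurrent run is $\Sigma^1_1$-hard. By Fact 2, we only need to simulate the test that counter $i\in\{1,2\}$ is positive. Repeat $\mathit{dec}_i;\mathit{inc}_3$ at least once and perform $\mathit{zero}_i$. Then repeat $\mathit{inc}_i;\mathit{dec}_3$ any number of times and perform $\mathit{zero}_3$. This can be completed exactly when counter $i$ is positive, and it then restores both counters. A run that stays in one of these loops is not recurrent.

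Fix an integer machine $\mathcal M$. By inserting $\mathit{skip}$ transitions, we assume that every path from $q_0$ starts with $\mathit{skip}$ and never modifies counters at two consecutive steps.

Counter $i$ is represented by two *walkers*, $i^+$ and $i^-$. Along a path $\tau_0,\tau_1,\dots$ of transitions, $i^+$ *rests* at step $k$ if $\tau_k$ is labelled $\mathit{dec}_i$, and $i^-$ rests if it is labelled $\mathit{inc}_i$. A walker that does not rest is *active*. Every walker is active at step $0$ and never rests twice in a row.

Let $\nu_w(k)$ be the number of steps before $k$ at which the walker $w$ is active. The value of counter $i$ before step $k$ is
$$\nu_{i^+}(k)-\nu_{i^-}(k).\tag{4}$$

### 4.3 Enforcing a Recurrent Run

We fix $V$ and $u^*$ from Lemma 3, together with an integer $s>B$.

- In case (a), we first choose $s$ and then apply the lemma with $p=2s$.
- In case (b), we apply it with $p=0$. We then choose $s$ at least as large as every $n$ in an entry $m\theta-n$ of $u^*$ or of a vector in $V$.

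In both cases the constants $s+u^*_j$, $s+v_j$ and $2s+v_j$ are available for all $v\in V$ and $1\le j\le d$. These finite data depend only on $\theta$.

We use predicates $Y$, $\mathit{Tr}_\tau$, $D_{w,v}$ and $X_{w,j}$, indexed by transitions $\tau$, walkers $w$, vectors $v\in V$ and $1\le j\le d$. The formula $\mathit{RUN}_{\mathcal M}$ is the conjunction of seven axioms.

**A1.** $Y$ has a least element. Every real has a least element of $Y$ strictly above it. Every real greater than $\min Y$ has a greatest element of $Y$ strictly below it.

As in [4, Lemma 1], the successive elements of $Y$ cannot converge, because their limit would violate the last condition. So $Y$ is an unbounded sequence $y_{-1}<y_0<y_1<\cdots$.

**A2.** Each $y_k$ with $k\ge0$ satisfies $\mathit{Tr}_\tau$ for exactly one transition $\tau=\tau_k$. These transitions form a path from $q_0$ that visits $q_0$ infinitely often.

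**A3.** If $w$ is active at step $k$, then $y_k$ satisfies $D_{w,v}$ for exactly one $v$, and each $X_{w,j}$ has exactly one point $x_k^{w,j}$ in $[y_k,y_{k+1})$.

**A4.** If $\tau_k$ is labelled $\mathit{zero}_i$, then $x_k^{i^+,j}=x_k^{i^-,j}$ for all $j$.

These four axioms are UF1·RO sentences. The remaining three constrain distances.

**A5.** $y_{k+1}-y_k\ge s$ for all $k\ge-1$. In case (a), this is a bound with constant $-s$. In case (b), we also require $y_k,y_{k+1}\in\mathbb Z$, which makes it a guarded constraint.

**A6.** $x_0^{w,j}-y_{-1}\le s+u^*_j$ for all $w$ and $j$.

**A7.** If $k<k'$ are consecutive active steps of $w$ and $D_{w,v}(y_k)$ holds, then for all $j$,
$$x_{k'}^{w,j}-x_k^{w,j}\le(k'-k)s+v_j.$$

Since $k'-k\in\{1,2\}$, A6 and A7 are finite conjunctions of sentences $\forall x,x'.\ \alpha(x,x')\Rightarrow x'-x\le c$, with $\alpha$ in UF1·RO and $c$ available. For instance, for A7 with $k'=k+1$, the formula $\alpha$ is
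$$\begin{aligned}\exists y,y',y''.\ &\mathit{Next}(y,y')\wedge\mathit{Next}(y',y'')\wedge\mathit{Act}_w(y)\wedge\mathit{Act}_w(y')\wedge D_{w,v}(y)\\&\wedge\ y\le x<y'\le x'<y''\wedge X_{w,j}(x)\wedge X_{w,j}(x').\end{aligned}$$
Here $\mathit{Next}$ defines consecutive elements of $Y$, and $\mathit{Act}_w$ defines the points $y_k$, $k\ge0$, at which $w$ is active. Thus $\mathit{RUN}_{\mathcal M}$ belongs to the required fragment and is computable from $\mathcal M$.

**Lemma 4.** *$\mathit{RUN}_{\mathcal M}$ is satisfiable if and only if $\mathcal M$ has a recurrent run. In that case, it has a model in which all predicates are contained in one increasing unbounded sequence.*

*Proof.* Suppose that $\tau_0,\tau_1,\dots$ is a recurrent run, and let $(u_m)$ be the sequence from property 1 of Lemma 3. Put $y_k=ks$, and label $y_k$ with $\tau_k$ for $k\ge0$. If $w$ is active at step $k$, let $m=\nu_w(k)$, put $x_k^{w,j}=y_k+(u_m)_j$, and let $D_{w,v}(y_k)$ hold for $v=u_{m+1}-u_m$. The predicates hold nowhere else.

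Axiom A3 holds because $B<s$, and A4 follows from (4). Axioms A1 and A2 are immediate, and A5–A7 hold with equality. The model has the stated form.

Conversely, take any model. If $w$ is active at step $k$, call $(x_k^{w,j}-y_k)_{1\le j\le d}$ its *offset* at that step. Let $u_0,u_1,\dots$ be the infinite sequence of offsets of $w$ at its active steps. Let $v_0,v_1,\dots$ be the vectors selected there by the predicates $D_{w,v}$.

We have $u_m\ge0$ by A3, $u_0\le u^*$ by A5 and A6, and $u_{m+1}\le u_m+v_m$ by A5 and A7. By property 2, the offset of $w$ at an active step $k$ is $u^*$ plus a sum of $\nu_w(k)$ elements of $V$.

If $\tau_k$ is labelled $\mathit{zero}_i$, then $i^+$ and $i^-$ are active and have the same offset, by A4. Property 3 gives $\nu_{i^+}(k)=\nu_{i^-}(k)$, so counter $i$ is zero by (4). The path given by A2 is therefore a recurrent run. ∎

### 4.4 Using a Single Predicate

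Following an idea of [4], we mark the relevant points by the behaviour of one predicate $P$ on their two sides. Let $Q_1,\dots,Q_m$ be the predicates of $\mathit{RUN}_{\mathcal M}$. Call $x$ a *start* if $P$ is true on some nonempty interval $[x,y)$ and false on some nonempty interval $(y',x)$.

Let $Q_j^*(x)$ state that $x$ is a start, that there is a next start, and that the number of isolated points of $P$ between the two is an integer below $2^m$ whose $j$-th bit is $1$. This is a UF1·RO formula. Replacing each $Q_j$ by $Q_j^*$ gives a formula of the same fragment with the single predicate $P$.

A model of the new formula gives a model of $\mathit{RUN}_{\mathcal M}$, by interpreting $Q_j$ as $Q_j^*$. Conversely, take a model as in Lemma 4, with all predicates contained in $z_0<z_1<\cdots$. Let $P$ contain the closed first half of each interval $[z_i,z_{i+1}]$. In the open second half, let it contain a finite number of points, whose binary digits are the truth values of $Q_1(z_i),\dots,Q_m(z_i)$. Then $Q_j^*$ defines exactly $Q_j$.

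The two formulas are thus equisatisfiable, which completes the proof of Theorem 2. ∎

## 5 Decidability of Relaxed Constraints

We now show that "algebraic" cannot be replaced by "computable" in Theorem 2(a) and Corollary 2. For $\varphi$ in $\mathrm{MIX}[\mathbb Z]$ and a real *tolerance* $\delta$, let $\varphi^\delta$ be obtained by replacing each bound $y-x\le c$ with $y-x\le c+\delta$. Order constraints and guarded constraints are unchanged. These formulas make up $\mathrm{MIX}[\mathbb Z+\delta]$, and $\varphi$ serves as the code of $\varphi^\delta$.

**Theorem 3.** *For all but countably many reals $\delta$, the fragment $\mathrm{MIX}[\mathbb Z+\delta]$ is decidable with an oracle that compares $\delta$ with rationals. Moreover, every nonempty open interval contains a computable $\delta$ for which it is decidable without an oracle.*

The proof starts from an approximate decision procedure, in the sense of Gao, Avigad and Clarke [6].

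**Lemma 5.** *Given $\varphi$ and integers $m$ and $N\ge1$, one can compute a correct answer among "$\varphi^{(m+1)/N}$ is satisfiable" and "$\varphi^{m/N}$ is unsatisfiable".*

*Proof.* Let $\chi$ be obtained from $\varphi$ by replacing each bound $y-x\le c$ with
$$\lfloor Ny\rfloor-\lfloor Nx\rfloor\le Nc+m.$$
By monotonicity, $\varphi^{m/N}$ implies $\chi$, which implies $\varphi^{(m+1)/N}$. So it suffices to decide whether $\chi$ is satisfiable.

Scale the line by $N$. The new atoms become difference constraints between integer parts, which are expressible in UF1·IDL·IRO. The original guards become $x\in N\mathbb Z$, and the guarded constants are multiplied by $N$. Replace $N\mathbb Z$ by a fresh predicate, axiomatized to be a residue class of integers modulo $N$. This preserves satisfiability, because all other arithmetic atoms are invariant under integer translations. Fact 1 now applies. ∎

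*Proof of Theorem 3.* The set of $\delta$ for which $\varphi^\delta$ is satisfiable is upward closed. Let $\delta_\varphi\in\mathbb R\cup\{\pm\infty\}$ be its infimum, and suppose that $\delta$ differs from all these countably many values.

Given $\varphi$, run Lemma 5 on all pairs $(m,N)$. Accept on an answer "satisfiable" with $(m+1)/N<\delta$. Reject on an answer "unsatisfiable" with $m/N>\delta$. Both conclusions are correct. Any interval $[m/N,(m+1)/N]$ lying strictly between $\delta$ and $\delta_\varphi$ produces one of them, so the search terminates.

For the second claim, enumerate the formulas as $\varphi_0,\varphi_1,\dots$. Start from a nondegenerate closed rational interval $I_0$ inside the given interval. Given $I_k$, find $m$ and $N$ with $[(m-1)/N,(m+2)/N]\subseteq I_k$, and apply Lemma 5 to $\varphi_k$.

- If the answer is "satisfiable", let $I_{k+1}=[(m+1)/N,(m+2)/N]$.
- Otherwise, let $I_{k+1}=[(m-1)/N,m/N]$.

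In either case, the answer is correct for $\varphi_k^\delta$ at every $\delta\in I_{k+1}$. The intervals shrink to a computable real $\delta$, and running the construction through stage $k$ decides $\varphi_k^\delta$. ∎

For such a $\delta\in(0,1)$, the fragment $\mathrm{RO}[\{1+\delta,-(1-\delta)\}]$ is decidable, although it has both deadlines and delays. By Theorem 2, this $\delta$ is transcendental.

## 6 Conclusion

For algebraic constants, quantified difference logic over the reals with unary predicates is decidable exactly when its bounds are all deadlines or all delays. The lower bound needs only two constants and one predicate. It holds even when no finite chain of bounds fixes a nonzero distance.

Among the extensions of UF1·IDL·IRO by bounds with a prescribed set of integer constants, there are exactly two maximal decidable ones, $\mathrm{MIX}[\mathbb N]$ and $\mathrm{MIX}[-\mathbb N]$. Adding any irrational algebraic deadline to the first makes it undecidable.

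Two questions remain open. The decidable tolerances of Theorem 3 come from diagonalization, and we do not know the status of familiar transcendental ratios, as in $\mathrm{RO}[\{\pi,-1\}]$. With integer variables, we have not classified all sets of algebraic constants. The simplest remaining case is $\mathrm{MIX}[\{\sqrt2\}]$.
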